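\documentclass[9pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\se}{\sum_{\mathcal E}}
\newcommand{\lmax}{\lambda_{\max}(P)}
\newcommand{\lmin}{\lambda_{\min}(P)}

\begin{document}

\title{A Short Proof of Ultimate Boundedness for a Fully Distributed Event-Triggered Consensus Protocol}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the adaptive event-triggered protocol of Cheng and Li for identical stabilizable linear agents on a connected undirected graph. Their main theorem states that the consensus error and the coupling weights are uniformly ultimately bounded. It also states that, for small leakage, the error converges exponentially to a residual set defined through a sufficiently large analysis constant. We give a short proof, made of one exact identity and one algebraic inequality drawn from the triggering rule. The residual-set assertion is proved whenever the constant is at least an explicit threshold. This threshold exceeds the original one, and the increase is necessary: a two-agent example shows that at the original threshold the assertion is false, although the bound then holds in mean square. Zeno behavior is excluded, and initial weights of either sign are covered.
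\end{abstract}

\begin{IEEEkeywords}
Event-triggered control, multi-agent system, consensus, adaptive control, ultimate boundedness.
\end{IEEEkeywords}

\section{Introduction}

Agents that coordinate over a digital network cannot exchange data continuously. Event-triggered control \cite{Tabuada} meets this constraint by transmitting only when a locally monitored error becomes too large. For consensus of integrators, triggering rules were developed in \cite{Dimarogonas,Seyboth,NowzariCortes}, and \cite{Survey} surveys the subject. For general linear agents, the gains or thresholds of such rules usually depend on the Laplacian spectrum, which no single agent knows.

Under continuous communication, Li, Ren, Liu, and Fu \cite{LiRen} removed this dependence by adapting one coupling weight on each edge. Cheng and Li \cite{ChengLi} carried the idea over to event-triggered communication. They placed the adaptive weights in both the control law and the triggering function, and added a leakage term of $\sigma$-modification type \cite{Ioannou}. Other fully distributed event-triggered designs are studied in \cite{Qian,LiTang,ChengLv}. Those papers treat different protocols, and we know of no other proof of the main result of \cite{ChengLi}, which is Theorem~1 there.

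In this paper, we give a shorter proof of that theorem. The Lyapunov function is the one used in \cite{ChengLi}, whose form goes back to \cite{LiRen}. The saving lies in how its derivative is treated. The original proof estimates cross terms as they arise and converts sampled disagreements back into true ones. We instead compute the derivative exactly, edge by edge. It has no cross terms, and its only troublesome part is bounded directly by the sum of the triggering conditions.

One point in the statement needs care. The residual set in \cite{ChengLi} contains a constant $\alpha$, chosen there ``sufficiently large'' subject to a lower bound $\alpha_0$. The last step of the original proof does not show that this set is attractive, and for $\alpha=\alpha_0$ it need not be. Under the small-leakage hypothesis of \cite{ChengLi}, we prove exponential convergence for every $\alpha\ge\alpha_1$, with $\alpha_1$ explicit. We also show that $\alpha_1$ cannot in general be lowered by more than an absolute factor. For $\alpha_0$ we prove a mean-square bound, of the kind familiar for $\sigma$-modification \cite{Ioannou}. The observer-based and leader-follower variants in \cite{ChengLi} are not considered.

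Section~\ref{s2} sets up the problem, and Section~\ref{s3} gives the proof for nonnegative initial weights, a condition used tacitly in \cite{ChengLi}. Section~\ref{s4} removes that condition. Section~\ref{s5} contains the counterexample, and Section~\ref{s6} closes the paper. Section~\ref{s3} does not depend on the later sections.

\section{Problem Statement and Motivations}\label{s2}

The network consists of $N\ge2$ agents
\begin{equation}\label{sys}
\dot x_i=Ax_i+Bu_i,\qquad x_i\in\mathbf R^n,\quad u_i\in\mathbf R^p.
\end{equation}
They communicate over an undirected graph $\mathcal G$ with edge set $\mathcal E$, adjacency entries $a_{ij}\in\{0,1\}$, degrees $d_i$, and Laplacian $\mathcal L$. The symbol $\se$ denotes a sum over the pairs $i<j$ with $a_{ij}=1$, so each edge is counted once. Norms are Euclidean.

\begin{lemma}\label{gap}
Let $\mathcal G$ be connected, and let $\lambda_2$ be the least positive eigenvalue of $\mathcal L$. Any vectors $y_1,\dots,y_N$ with sum zero satisfy $\lambda_2\sum_i\|y_i\|^2\le\se\|y_i-y_j\|^2$.
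\end{lemma}

\begin{IEEEproof}
For scalars, the right side is $y^T\mathcal Ly$. By connectedness it vanishes only for constant $y$, so the spectral theorem gives the claim. For vectors, add the coordinates.
\end{IEEEproof}

Let $\bar x=\frac1N\sum_ix_i$ and $\xi_i=x_i-\bar x$, and let the consensus error $\xi$ be the stack of the $\xi_i$. The goal is to bound $\xi$ and the adaptive weights, and to rule out Zeno behavior, that is, infinitely many events in a bounded time interval. Signals are called \emph{uniformly ultimately bounded} if there is one ball with the following property: for each bounded set of initial values, the signals obey a common bound and lie in that ball after a common time.

\section{A Short Proof for Leaderless Consensus}\label{s3}

\begin{assumption}\label{as}
The pair $(A,B)$ is stabilizable, and $\mathcal G$ is undirected and connected.
\end{assumption}

The detectability also assumed in \cite{ChengLi} plays no role under state feedback.

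\subsection{The Adaptive Event-Triggered Protocol}

We recall the protocol of \cite{ChengLi}. Agent $i$ broadcasts its state at instants $0=t_0^i<t_1^i<\cdots$. On $[t_k^i,t_{k+1}^i)$, put
\[
\tilde x_i(t)=e^{A(t-t_k^i)}x_i(t_k^i),\qquad e_i=\tilde x_i-x_i.
\]
Each edge carries a weight $c_{ij}=c_{ji}$, and
\begin{equation}\label{pro}
\begin{aligned}
u_i&=K\sum_ja_{ij}c_{ij}(\tilde x_i-\tilde x_j),\\
\dot c_{ij}&=\kappa_{ij}\big[-\varrho_{ij}c_{ij}+\|K(\tilde x_i-\tilde x_j)\|^2\big].
\end{aligned}
\end{equation}
Agent $i$ broadcasts, which resets $e_i$ to zero, as soon as
\begin{equation}\label{eve}
\begin{aligned}
f_i&=\sum_ja_{ij}\Big[(1+\delta c_{ij})\|Ke_i\|^2-\tfrac14\|K(\tilde x_i-\tilde x_j)\|^2\Big]\\
&\quad-\mu e^{-\nu t}
\end{aligned}
\end{equation}
becomes nonnegative. The matrix $\Gamma$ of \cite{ChengLi} is $K^TK$.

\begin{algorithm}[\cite{ChengLi}]\label{alg}
Take $K=-B^TP$, where $P$ is the positive definite solution of
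\begin{equation}\label{are}
PA+A^TP-PBB^TP+I=0.
\end{equation}
Such a solution exists and is unique when $(A,B)$ is stabilizable. The constants $\kappa_{ij}=\kappa_{ji}$, $\varrho_{ij}=\varrho_{ji}$, $\delta$, $\mu$, $\nu$ are arbitrary positive numbers.
\end{algorithm}

\begin{remark}\label{sol}
A reset makes $f_i$ negative. If a neighbor's broadcast makes $f_i$ nonnegative, agent $i$ broadcasts at the same instant. Thus each agent resets at most once per instant, and $f_i\le0$ along the solution. Between events the $\tilde x_i$ are explicit, and first the $c_{ij}$ and then the $x_i$ solve linear equations. Hence the solution exists on an interval $[0,t^*)$, where $t^*$ is finite only if events accumulate there.
\end{remark}

By symmetry $\sum_iu_i=0$, so $\dot{\bar x}=A\bar x$. Consequently
\begin{equation}\label{xi}
\dot\xi_i=A\xi_i+Bu_i,\qquad \tilde x_i(t)-\bar x(t)=e^{A(t-t_k^i)}\xi_i(t_k^i).
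\end{equation}

\subsection{Ultimate Boundedness and the Residual Set}

Define
\begin{gather*}
\theta=\min\Big\{\frac1{\lmax},\ \min_{\mathcal E}\kappa_{ij}\varrho_{ij}\Big\},\qquad
\rho=\frac{1-\theta\lmax}2,\\
\alpha_0=\max\Big\{\frac2\delta,\frac4{\lambda_2}\Big\},\qquad
\alpha_1=\frac{\alpha_0}{\sqrt{\theta\lmin}},\\
\varsigma(\alpha)=\frac{\alpha^2}4\se\varrho_{ij},\qquad
\mathcal S(\alpha)=\Big\{\xi:\|\xi\|^2\le\frac{\varsigma(\alpha)}\rho\Big\}.
\end{gather*}
The set $\mathcal S(\alpha)$ is defined when $\rho>0$. It is the residual set (20) of \cite{ChengLi}.

\begin{theorem}\label{main}
Let Assumption~\ref{as} hold, let the protocol be designed by Algorithm~\ref{alg}, and let all $c_{ij}(0)\ge0$.
\begin{enumerate}
\item[(i)] The error $\xi$ and the weights $c_{ij}$ are uniformly ultimately bounded.
\item[(ii)] Suppose $\kappa_{ij}\varrho_{ij}<1/\lmax$ on every edge, or even on just one. Then for every $\alpha\ge\alpha_1$, the error $\xi$ converges exponentially to $\mathcal S(\alpha)$, and it stays in $\mathcal S(\alpha)$ after a finite time.
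\item[(iii)] $\limsup_{T\to\infty}\frac1T\int_0^T\|\xi\|^2dt\le\varsigma(\alpha_0)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
By \eqref{pro}, the weights stay nonnegative. On each edge put
\[
z=K(x_i-x_j),\quad \tilde z=K(\tilde x_i-\tilde x_j),\quad w=\tilde z-z=K(e_i-e_j).
\]
We drop the index $ij$ inside $\se$ and write $h=N\mu e^{-\nu t}$. The function
\[
V=\sum_i\xi_i^TP\xi_i+\se\frac{(c-\alpha_0)^2}{2\kappa}
\]
is continuous across events.

\emph{The identity.} By \eqref{pro}, \eqref{are}, and \eqref{xi}, the two sums in $V$ have derivatives
\[
-\|\xi\|^2+\sum_i\|K\xi_i\|^2-2\se c\,z^T\tilde z
\quad\text{and}\quad
\se(c-\alpha_0)(\|\tilde z\|^2-\varrho c).
\]
Since $\|\tilde z\|^2-2z^T\tilde z=\|w\|^2-\|z\|^2$, we obtain
\begin{equation}\label{id}
\dot V=-\|\xi\|^2+\se\varrho c(\alpha_0-c)+Q,
\end{equation}
where
\[
Q=\sum_i\|K\xi_i\|^2+\se\big[c\|w\|^2-c\|z\|^2-\alpha_0\|\tilde z\|^2\big].
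\]

\emph{The inequality.} Add the conditions $f_i\le0$ and use $\|w\|^2\le2\|Ke_i\|^2+2\|Ke_j\|^2$. This gives
\begin{equation}\label{sum}
\se\big[(1+\delta c)\|w\|^2-\|\tilde z\|^2\big]\le2h.
\end{equation}
Lemma~\ref{gap} and $\|z\|^2\le2\|\tilde z\|^2+2\|w\|^2$ give $\sum_i\|K\xi_i\|^2\le\frac{\alpha_0}2\se(\|\tilde z\|^2+\|w\|^2)$. Also $0\le c\le\frac{\alpha_0}2\delta c$. Discarding $-c\|z\|^2$, we find
\begin{equation}\label{Q}
Q\le\frac{\alpha_0}2\se\big[(1+\delta c)\|w\|^2-\|\tilde z\|^2\big]\le\alpha_0h.
\end{equation}

\emph{Integration.} As $2c(\alpha_0-c)\le\alpha_0^2-(c-\alpha_0)^2$, relations \eqref{id} and \eqref{Q} yield $\dot V\le-\theta V+2\varsigma(\alpha_0)+\alpha_0h$. With $\beta=\min\{\theta,\nu/2\}$, it follows that on $[0,t^*)$
\begin{equation}\label{bound}
V(t)\le\frac{2\varsigma(\alpha_0)}\theta+C_0e^{-\beta t},\qquad C_0=V(0)+\frac{2\alpha_0N\mu}\nu.
\end{equation}
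Theorem~\ref{zeno} below, which uses only the boundedness of $V$, shows that $t^*=\infty$. So \eqref{bound} proves (i). Dividing it by $\lmin$ gives
\[
\|\xi(t)\|^2\le2\varsigma(\alpha_1)+C_0e^{-\beta t}/\lmin.
\]
In case (ii) we have $0<\rho<\frac12$, so $2\varsigma(\alpha_1)<\varsigma(\alpha)/\rho$, and (ii) follows. For (iii), integrate \eqref{id} using \eqref{Q}, $c(\alpha_0-c)\le\alpha_0^2/4$, and $V\ge0$.
\end{IEEEproof}

The case without leakage, which is Corollary~1 of \cite{ChengLi}, follows from the same two relations.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{main}, take all $\varrho_{ij}=0$ instead. Then $\xi\to0$, and each weight has a finite limit.
\end{corollary}

\begin{IEEEproof}
By \eqref{id} and \eqref{Q}, the nonnegative function $V+\alpha_0h/\nu$ has derivative at most $-\|\xi\|^2$. So $V$ is bounded, $t^*=\infty$ as before, $V$ converges, and $\|\xi\|^2$ is integrable. The weights are bounded and nondecreasing, so they converge. Hence the integrable function $\sum_i\xi_i^TP\xi_i$ converges too, and its limit must be zero.
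\end{IEEEproof}

\begin{remark}
The proof in \cite{ChengLi} runs through its displays (7)--(19). These include four applications of Young's inequality to vector terms, an expansion of the sampled disagreement, a Kronecker-product form, and a separate argument for the residual set. Above, the cross term disappears by an identity, the term $-\alpha_0\|\tilde z\|^2$ is never converted into true disagreement, and one estimate gives both (i) and (ii). The only vector inequality needed besides Lemma~\ref{gap} is $\|y-y'\|^2\le2\|y\|^2+2\|y'\|^2$, used twice.
\end{remark}

\begin{remark}\label{rgap}
In \cite{ChengLi}, convergence to $\mathcal S(\alpha)$ is inferred from the decay of $V$ while $\xi\notin\mathcal S(\alpha)$. This reasoning also appears in \cite{LiDuanLewis}. It is incomplete, because $\mathcal S(\alpha)$ is not a sublevel set of $V$, and $V$ may grow while $\xi$ is inside. What remains true for $\alpha_0$ is that $\xi$ visits $\mathcal S(\alpha_0)$ at arbitrarily large times. This follows from (iii), since $\varsigma(\alpha_0)<\varsigma(\alpha_0)/\rho$.
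\end{remark}

\begin{remark}
The residual set can be made as small as desired without knowing the graph. Replacing every $(\varrho_{ij},\kappa_{ij})$ by $(\epsilon\varrho_{ij},\kappa_{ij}/\epsilon)$ leaves $\theta$, $\rho$, and $\alpha_1$ unchanged, and multiplies the squared radius of $\mathcal S(\alpha_1)$ by $\epsilon$. If the $\varrho_{ij}$ tend to zero with the $\kappa_{ij}$ fixed, then the bound in (iii) tends to zero. We make no claim of pointwise smallness in that limit.
\end{remark}

It remains to show that events do not accumulate. As in \cite{ChengLi}, we use only the term $\mu e^{-\nu t}$, and we recover the bound (25) of that paper.

\begin{theorem}\label{zeno}
In the setting of Theorem~\ref{main} or Corollary~\ref{cor}, $t^*=\infty$ and there is no Zeno behavior. If $\|Bu_i\|\le L$ and all weights are at most $\bar c>0$ on $[t_k^i,t_{k+1}^i)$, then $\tau=t_{k+1}^i-t_k^i$ satisfies
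\begin{equation}\label{tau}
L\|K\|\int_0^\tau e^{\|A\|s}ds\ge\sqrt{\frac{\mu e^{-\nu t_{k+1}^i}}{d_i(1+\delta\bar c)}}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Since $\dot e_i=Ae_i-Bu_i$ and $e_i(t_k^i)=0$, the left side of \eqref{tau} is an upper bound for $\|Ke_i\|$ just before the next reset. Since $f_i\ge0$ at that reset, the right side is a lower bound.

Now fix a finite $T\le t^*$. On $[0,T)$ the function $V$ is bounded. Hence so are $\xi$, the weights, and, by \eqref{xi} and \eqref{pro}, the inputs. One pair $L,\bar c$ therefore serves on all of $[0,T)$, and \eqref{tau} bounds the gaps there away from zero. So events cannot accumulate at $T$, and Remark~\ref{sol} gives $t^*=\infty$.
\end{IEEEproof}

\section{Extension to Initial Weights of Either Sign}\label{s4}

The statement in \cite{ChengLi} asks only that the initial weights be symmetric, although its inequality (11) needs them to be nonnegative. For completeness we remove the sign condition.

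\begin{theorem}\label{sign}
Under Assumption~\ref{as} and Algorithm~\ref{alg}, so that all $\varrho_{ij}>0$, the conclusions of Theorems~\ref{main} and~\ref{zeno} hold for arbitrary real initial weights $c_{ij}(0)=c_{ji}(0)$.
\end{theorem}

\begin{IEEEproof}
Replace $\alpha_0$ in $V$ and $Q$ by a number $\bar\alpha>\alpha_0$. The identity \eqref{id} holds with $\bar\alpha$, whatever the signs. Choose $\eta>0$ so small that
\[
\ell:=\frac2{\lambda_2}+2\eta\le\frac{\bar\alpha}2(1-\delta\eta).
\]
With $\gamma=\max_{\mathcal E}|c(0)|$, equation \eqref{pro} gives $c(t)\ge-\gamma e^{-\theta t}$. Hence $c\ge-\eta$ after a time $T_0$ determined by $\gamma$, $\eta$, and $\theta$.

For $t\ge T_0$ we have $1+\delta c>0$, so \eqref{sum} holds. Lemma~\ref{gap} gives
\[
\sum_i\|K\xi_i\|^2-\se c\|z\|^2\le\ell\se(\|\tilde z\|^2+\|w\|^2).
\]
Moreover, $\ell\le\bar\alpha/2$ and $\ell+c\le\ell+(c+\eta)\le\frac{\bar\alpha}2(1+\delta c)$. Thus \eqref{Q} holds with $\bar\alpha$.

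For $t<T_0$, put $c^+=\max\{c,0\}$, so that $c^+-\gamma\le c\le c^+$. The condition $f_i\le0$ stays true with $c^+$ in place of $c$ if $\mu e^{-\nu t}$ is increased by $\delta\gamma d_i\|Ke_i\|^2$. The derivation of \eqref{Q}, applied to $c^+$, then gives
\[
Q\le\bar\alpha h+\bar\alpha\delta\gamma\sum_id_i\|Ke_i\|^2+\gamma\se\|z\|^2.
\]
By \eqref{xi}, $e_i(t)=e^{A(t-t_k^i)}\xi_i(t_k^i)-\xi_i(t)$. So $\dot V\le C_1(1+M)$, where $M(t)=\max_{s\le t}V(s)$ and $C_1$ depends on the initial data only through $\gamma$. Gronwall's inequality gives $1+M(t)\le(1+V(0))e^{C_1T_0}$.

Thus \eqref{bound} holds with $\bar\alpha$ and a larger $C_0$, which is uniform over bounded sets of initial data. The proofs of Theorem~\ref{zeno} and of (i) now apply unchanged. For (ii), take $\bar\alpha$ so close to $\alpha_0$ that $2\varsigma(\bar\alpha)/(\theta\lmin)<\varsigma(\alpha_1)/\rho$. For (iii), integrate from $T_0$ and let $\bar\alpha\downarrow\alpha_0$.
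\end{IEEEproof}

\section{An Example Concerning the Residual Set}\label{s5}

We now show that Theorem~\ref{main}(ii) fails with $\alpha_0$ in place of $\alpha_1$. Small averages are known to coexist with large peaks in adaptive systems; see \cite{Tsakalis} on bursting. In our example the peaks come from a fast periodic motion of the agents.

\begin{proposition}\label{ex}
Consider two agents joined by an edge. Fix $\alpha\ge2$ and positive $\kappa,\varrho,\mu,\nu$ with $\kappa\varrho\le\frac18$. There exist a stabilizable pair $(A,B)$, a constant $\delta$, and initial data with $c(0)>0$, such that $\alpha_0=2$ and $\kappa\varrho<1/\lmax$, but $\xi$ does not converge to $\mathcal S(\alpha)$.
\end{proposition}

\begin{IEEEproof}
\emph{The agents.} Choose an integer $m$ with $2m+1>512\alpha^2$. Let $J$ be block diagonal with blocks $\left[\begin{smallmatrix}0&-k\\k&0\end{smallmatrix}\right]$, $k=1,\dots,m$. Let $b=m^{-1/2}[1,0,\dots,1,0]^T\in\mathbf R^{2m}$ and $H=(I+2m\,bb^T)^{1/2}$. For $\omega>0$, set
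\begin{gather*}
A=\tfrac14I+\omega HJH^{-1},\\
P=\int_0^\infty e^{-t}e^{A^Tt}e^{At}dt,\qquad B=P^{-1/2}.
\end{gather*}
Since $A-\frac12I$ is Hurwitz, $P>0$ and $PA+A^TP-P+I=0$. This is \eqref{are}, and we have $BK=-I$ and $K^TK=P$. The pair $(A,B)$ is stabilizable because $B$ is invertible.

The entries of $\sqrt m\,e^{-Jt}b$ are $\cos kt$ and $-\sin kt$. Hence $e^{-Jt}H^2e^{Jt}$ is a trigonometric polynomial with mean $2I$, and
\begin{equation}\label{lim}
HPH=\int_0^\infty e^{-t/2}e^{-\omega Jt}H^2e^{\omega Jt}dt\to4I
\quad\text{as }\omega\to\infty.
\end{equation}
In particular, $\lmax\to4$ and $\lmin\to4/(2m+1)$. Take $\omega$ so large that $\lmax\le6$, and take $\delta\ge1$. Since $\lambda_2=2$, we get $\alpha_0=2$. We also get $\kappa\varrho<1/\lmax$, $\rho\ge\frac18$, and $\varsigma(\alpha)/\rho\le2\varrho\alpha^2$.

\emph{Reduction to the plane.} Put $\phi(t)=He^{\omega Jt}b$ and $g=\frac14\phi^TP\phi$. By \eqref{lim}, $g\to1$ uniformly in $t$ as $\omega\to\infty$. Start from $x_1(0)=\sqrt{\varrho/32}\,\phi(0)$, $x_2(0)=0$, and $c(0)=\frac18$. Because $BK=-I$ and $e^{A\tau}\phi(t)=e^{\tau/4}\phi(t+\tau)$, all states and estimates remain multiples of $\phi(t)$. Write
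\[
x_1-x_2=\sqrt{\varrho/32}\,r\phi,\quad
\tilde x_1-\tilde x_2=\sqrt{\varrho/32}\,\tilde r\phi,\quad s=8c.
\]
Then $r(0)=s(0)=1$, and \eqref{sys}, \eqref{pro}, and \eqref{sum} give
\begin{gather}
\dot r=\tfrac14(r-s\tilde r),\qquad \dot s=\kappa\varrho(g\tilde r^2-s),\label{plane}\\
(1+\delta s/8)(\tilde r-r)^2\le\tilde r^2+32\mu/(\varrho g).\label{err}
\end{gather}

\emph{A trapping region.} Suppose that $g\ge\frac12$ and that $(r,s)$ lies in the square $[\frac12,\frac32]^2$. Then \eqref{err} and $\tilde r^2\le2(\tilde r-r)^2+2r^2$ imply
\[
(\delta/16-1)(\tilde r-r)^2\le\tfrac92+64\mu/\varrho.
\]
So for large $\delta$ and $\omega$, the right side of \eqref{plane} is uniformly as close as we wish, on this square, to the vector field
\[
\big(\tfrac14r(1-s),\ \kappa\varrho(r^2-s)\big).
\]
This field vanishes at $(1,1)$. Its Jacobian there has trace $-\kappa\varrho$ and determinant $\kappa\varrho/2$, so it is Hurwitz. A quadratic Lyapunov function for the Jacobian gives a small ellipse about $(1,1)$, inside the square, on which the field points strictly inward. For large $\delta$ and $\omega$, the same is true of \eqref{plane}. The continuous, piecewise smooth curve $(r,s)$ therefore never leaves the ellipse, and $r\ge\frac12$ for all $t$.

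At every multiple of $2\pi/\omega$ we have $\|\phi\|^2=2m+1$. At those times
\[
\|\xi\|^2=\frac{\varrho r^2(2m+1)}{64}\ge\frac{\varrho(2m+1)}{256}>2\varrho\alpha^2\ge\frac{\varsigma(\alpha)}\rho.
\]
Hence the distance from $\xi$ to $\mathcal S(\alpha)$ does not tend to zero.
\end{IEEEproof}

\begin{remark}
Proposition~\ref{ex} rules out every threshold that depends only on $\alpha_0$ and the graph. For $\kappa\varrho=\frac18$, its networks have $\alpha_1^2\to8(2m+1)$ as $\omega\to\infty$, while convergence fails whenever $\alpha^2<(2m+1)/512$. So Theorem~\ref{main}(ii) would also be false with $\alpha_1/65$ in place of $\alpha_1$.
\end{remark}

\section{Conclusion}\label{s6}

For stabilizable linear agents on a connected undirected graph, the main theorem of Cheng and Li follows from the identity \eqref{id} and the inequality \eqref{Q}. Under the small-leakage hypothesis, their residual set attracts the consensus error exponentially when $\alpha\ge\alpha_1$. For $\alpha=\alpha_0$, the bound holds in mean square but can fail pointwise. We leave open whether, for a fixed network and fixed $\kappa_{ij}$, the pointwise error always becomes small as the $\varrho_{ij}$ tend to zero.

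\end{document}
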